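\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}

\title{Polynomial Generalized Gibbs ensembles of the Ablowitz--Ladik lattice in finite volume: exact partition function and corrections to the density of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the defocusing Ablowitz--Ladik lattice of period $N$ in a Generalized Gibbs ensemble whose potential is a trigonometric polynomial of degree less than $N$. The free energy and the density of states are known in the limit $N\to\infty$, in terms of the equilibrium measure of the Circular $\beta$-ensemble at high temperature. We compute the partition function exactly for every such $N$. It is a sum over all the solutions, in entire functions, of a Wronskian equation, and the equilibrium measure corresponds to the dominant solution. For all but countably many $\beta$, the other solutions give the expansion of each moment of the mean density of states to all exponential orders in $N$. For the cosine potential, with any non-zero real coupling and any $\beta>0$, we list all the solutions by means of the double confluent Heun equation, and we obtain an exact formula for the moments of order less than $N$.
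\end{abstract}

\section{Introduction}

Let $\D$ be the open unit disc. The periodic defocusing Ablowitz--Ladik (AL) lattice \cite{AL} is the evolution on $\D^N$ given by
\[
i\dot\alpha_j=-(\alpha_{j+1}+\alpha_{j-1}-2\alpha_j)+|\alpha_j|^2(\alpha_{j-1}+\alpha_{j+1}),\qquad \alpha_{j+N}=\alpha_j .
\]
It discretizes the cubic Schr\"odinger equation and keeps its integrability.

\paragraph{Integrability.}
Put $\rho_j=\sqrt{1-|\alpha_j|^2}$, and let
\[
\Xi_j=\begin{pmatrix}\bar\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{pmatrix}
\]
act on the coordinates $(j,j+1)$ of $\C^{2N}$, with indices modulo $2N$. The Lax matrix of Nenciu and Simon \cite{Nenciu,Simon} is the unitary periodic CMV matrix
\[
\cE=(\Xi_1\oplus\Xi_3\oplus\dots\oplus\Xi_{2N-1})(\Xi_2\oplus\Xi_4\oplus\dots\oplus\Xi_{2N}).
\]
The flow conserves $K^{(0)}=\prod_{j=1}^N\rho_j^2$ and $K^{(\ell)}=\frac12\Tr\cE^\ell$, $\ell\in\Z\setminus\{0\}$.

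\paragraph{The Generalized Gibbs ensemble.}
Fix $\beta>0$, $\kappa\ge1$ and a potential
\begin{equation}\label{V}
2V(z)=U(z)=\sum_{0<|k|\le\kappa}u_kz^k,\qquad u_k\in\C .
\end{equation}
With $d^2\alpha$ the area measure, define
\[
\Theta(d\alpha)=\frac\beta\pi(1-|\alpha|^2)^{\beta-1}d^2\alpha,\qquad
Z_N=\int_{\D^N}e^{-\Tr V(\cE)}\prod_{j=1}^N\Theta(d\alpha_j).
\]
We call $V$ \emph{real} if $u_{-k}=\bar u_k$. In that case the integrand divided by $Z_N$ is a probability measure, the Generalized Gibbs ensemble. The Gibbs measure of the AL Hamiltonian has a potential of the form $V(e^{i\theta})=\eta\cos\theta$. The mean density of states $\mu_N$ is the expected empirical measure of the eigenvalues of $\cE$, so that
\begin{equation}\label{muN}
\int e^{i\ell\theta}d\mu_N=\frac{\mathbb E[K^{(\ell)}]}{N}=-\frac1N\,\partial_{u_\ell}\log Z_N,\qquad \ell\neq0 .
\end{equation}

Let $\mu^\beta_{HT}$ be the probability density on $[-\pi,\pi]$ that minimizes
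\begin{equation}\label{F}
\mathcal F(\mu)=2\int V\mu\,d\theta-\beta\iint\log|e^{i\theta}-e^{i\phi}|\,\mu(\theta)\mu(\phi)\,d\theta\, d\phi+\int\mu\log\mu\,d\theta .
\end{equation}
It is the equilibrium measure of the Circular $\beta$-ensemble at high temperature \cite{HL}. For polynomial potentials, Grava and Mazzuca \cite{GM} proved that
\begin{equation}\label{GMthm}
\lim_{N\to\infty}\mu_N=\partial_\beta\big(\beta\mu^\beta_{HT}\big).
\end{equation}
Spohn \cite{SpohnAL} found this relation independently, after his work on the Toda lattice \cite{SpohnToda}. For $V=\eta\cos\theta$ with $|\eta|$ small, \cite{GM} also expresses $\mu^\beta_{HT}$ through a double confluent Heun equation. It is observed there that the equation for the accessory parameter can have several roots, of which only one is used.

Mazzuca and Memin extended \eqref{GMthm} to continuous potentials through a large deviation principle \cite{MM1}. For polynomial potentials they also proved a central limit theorem and exponential decay of correlations \cite{MM2}. For the Toda lattice, large deviations were obtained by Guionnet and Memin \cite{GuM}. Grava, Guionnet, Kozlowski and Little \cite{GGKL} made the rate function explicit, starting from an eigenvalue density that contains an $(N-1)$-fold hyperelliptic integral.

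The transfer operators of \cite{GM,MM2} have a spectral gap, so exponentially small finite-size corrections are to be expected. To our knowledge, however, only their leading eigenvalue has been identified with a log-gas quantity. Here we determine all the non-zero eigenvalues with their multiplicities. The limit \eqref{GMthm} then becomes the first term of an expansion in which every term has the same form.

\section{Statement of the results}

For entire functions $v,\tv$ and $z\in\C^*=\C\setminus\{0\}$, set
\[
W[v,\tv](z)=\beta\,v(z)\tv(1/z)+z\,v'(z)\tv(1/z)+z^{-1}v(z)\tv'(1/z).
\]

\begin{definition}
Let $w\not\equiv0$ be holomorphic on $\C^*$. A \emph{state} of $w$ is a quadruple $s=(q,\Lambda,v,\tv)$, with $q\in\Z$, $\Lambda\in\C^*$ and $v,\tv$ entire, such that
\begin{equation}\label{Wr}
\Lambda\,W[v,\tv](z)=\beta\,(-z)^q\,w(z),\qquad v(0)=\tv(0)=1 .
\end{equation}
Its \emph{moments} $\nu_k(s)$ are defined by $\nu_0=\beta$ and by the Taylor expansions
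\[
\frac{zv'(z)}{v(z)}=\sum_{k\ge1}\nu_{-k}z^k,\qquad \frac{z\tv'(z)}{\tv(z)}=\sum_{k\ge1}\nu_kz^k .
\]
The \emph{multiplicity} $d_s$ of a state of $e^{-2V}$ is the supremum of the integers $d$ with the following property: there are Laurent polynomials $w_j\to e^{-2V}$ that have $d$ distinct states, all converging to $s$. The state is \emph{simple} if $d_s=1$.
\end{definition}

Convergence of holomorphic functions is always locally uniform. Note that a state of $w$ is determined by its moments, and that \eqref{Wr} does not involve $N$.

\begin{theorem}[First main theorem]\label{T1}
Let $\beta>0$, let $V$ be as in \eqref{V}, and consider the states of $e^{-2V}$.

\emph{(a)} Each state has $1\le d_s<\infty$. For each $r>0$, only finitely many states have $|\Lambda_s|>r$. For every $N>\kappa$,
\begin{equation}\label{ZN}
Z_N=\sum_s d_s\,\Lambda_s^N,
\end{equation}
and the series converges absolutely.

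\emph{(b)} Let $V$ be real. There is a simple state $s_0=(0,\Lambda_0,v,\tv)$ such that $\Lambda_0>|\Lambda_s|$ for all $s\ne s_0$. Its moments are $\nu_k(s_0)=\beta\int e^{ik\theta}\mu^\beta_{HT}\,d\theta$, and for $z=e^{i\theta}$
\begin{equation}\label{dens}
\mu^\beta_{HT}(\theta)=\frac1{2\pi}+\frac1{\pi\beta}\Re\frac{zv'(z)}{v(z)}=\frac{e^{-2V(z)}}{2\pi\Lambda_0|v(z)|^2}.
\end{equation}

\emph{(c)} Let $V$ be real, and let $\beta$ lie outside a countable set that depends only on $V$. Then every state continues analytically in $\beta$. For every $\ell\ne0$ and every $r>0$, as $N\to\infty$,
\begin{equation}\label{exp}
Z_N\int e^{i\ell\theta}d\mu_N=\sum_{|\Lambda_s|>r}d_s\,\Lambda_s^N\,\partial_\beta\nu_\ell(s)+O(r^N).
\end{equation}
If $|\Lambda_s|<r<\Lambda_0$ for all $s\ne s_0$, then \eqref{exp} holds for every $\beta>0$.
\end{theorem}

Keeping only $s_0$ in \eqref{ZN} and \eqref{exp} gives \eqref{GMthm}. Part (a) allows complex coefficients and $\kappa=N-1$, so it evaluates the joint Laplace transform of the conserved quantities of the finite lattice.

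For the Gibbs measure we can list the states, and the expansion becomes an identity. For an integer $p\ge0$, let $J_p$ be the Jacobi matrix with entries
\[
(J_p)_{jj}=j(j+\beta+p)+\eta^2,\qquad (J_p)_{j,j+1}=(J_p)_{j+1,j}=-\eta\sqrt{(j+1)(j+1+p)},\qquad j\ge0 .
\]
Its spectrum consists of simple eigenvalues $E_{p,0}<E_{p,1}<\cdots$.

\begin{theorem}[Second main theorem]\label{T2}
Let $\beta>0$ and $V=\eta\cos\theta$, with $\eta\in\mathbb R\setminus\{0\}$. All the states are simple, and they are labelled by $q\in\Z$ and $n\ge0$. The state $(q,n)$ has $v=v_{q,n}$ and $\tv=v_{-q,n}$, where $v_{q,n}$ is the entire solution, equal to $1$ at the origin, of the double confluent Heun equation
\begin{equation}\label{Heun}
z^2v''+\big(\eta z^2+(\beta+1-q)z-\eta\big)v'+\eta\beta(z+\lambda)v=0
\end{equation}
with $\eta\beta\lambda=-E_{|q|,n}-\beta\max(q,0)$. The dominant state is $(0,0)$. For all integers $0<|\ell|<N$,
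\begin{equation}\label{exact}
\int e^{i\ell\theta}d\mu_N=\frac{\sum_s\Lambda_s^N\,\partial_\beta\nu_\ell(s)}{\sum_s\Lambda_s^N}.
\end{equation}
The numerator converges absolutely once the terms with equal $\Lambda_s$ are grouped together.
\end{theorem}

In particular, the Heun formula of \cite{GM} for $\mu^\beta_{HT}$ holds without any smallness condition on $\eta$, with $\lambda=-E_{0,0}/(\eta\beta)$. The other values of $\lambda$ for which the equation of \cite{GM} has an entire solution correspond to the states $(0,n)$, $n\ge1$. They govern finite-size corrections.

\begin{remark}
We treat only polynomial potentials, so our results do not contain those of \cite{MM1}. For $\kappa\ge2$ we do not prove that the expansion \eqref{exp} converges.
\end{remark}

\begin{remark}
Several ideas in the proof come from elsewhere. In quantum integrable models, excited states arise by analytic continuation of the thermodynamic equations \cite{DT}, and thermal transfer operators are approximated by finite inhomogeneous spin chains \cite{Kl}. For polynomial $v,\tv$, equation \eqref{Wr} is the Bethe ansatz equation of the trigonometric $sl_2$ Gaudin model. Proposition~\ref{Bethe} below is close to the theorem of Mukhin and Varchenko \cite{MV} that the dynamical Weyl group permutes the Bethe vectors of that model. The map \eqref{MK} is the moment formula of the Dirichlet process, related to the Markov--Krein transform \cite{Fe,Ke}. Dirichlet processes occur as spectral measures of high-temperature ensembles in \cite{NTT}. Entire solutions of double confluent Heun equations are studied through three-term recurrences in \cite{BG,GM}. The main work here is the passage to the weight $e^{-2V}$, in which no eigenvalue and no state may be lost.
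\end{remark}

Section~\ref{S3} introduces the transfer operator and attaches an eigenfunctional to each state. Theorems~\ref{T1} and~\ref{T2} are proved in Sections~\ref{S4} and~\ref{S5}. The two appendices contain the algebraic computations.

\section{Transfer operator and Bethe ansatz}\label{S3}

We allow complex $\beta$ with $\Re\beta>0$, except where positivity is used and in Section~\ref{S5}. We write $D=z\partial_z$ and $(\beta)_p=\beta(\beta+1)\cdots(\beta+p-1)$, and $[z^k]F$ denotes the coefficient of $z^k$ in $F$.

A Schur function is a holomorphic map $f:\D\to\overline\D$. Set
\[
f^*(z)=\overline{f(\bar z)},\qquad \tau_\alpha f=\frac{\alpha+zf}{1+\bar\alpha zf}.
\]
Let $\cC_L$ be the space of continuous functions of the first $L$ Taylor coefficients of a Schur function. Composition with $\tau_\alpha$ maps $\cC_{L+1}$ to $\cC_L$. For $R\ge1$, let $\cB$ be the space of functions with finite norm
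\[
\|\phi\|=\inf\Big\{\sum_{L\ge0}R^L\|\phi_L\|_\infty:\ \phi=\sum_{L\ge0}\phi_L,\ \phi_L\in\cC_L\Big\}.
\]
It is a Banach algebra in which $\bigcup_L\cC_L$ is dense.

A \emph{weight} is a function $w$, holomorphic on $\C^*$, that has the form $\exp(-\sum_{k\ne0}u_kz^k)$ on a neighbourhood of the annulus $(2R)^{-1}\le|z|\le2R$. If holomorphic functions $w_j$ converge to a weight $w$, then $c_jw_j$ is a weight for large $j$ and suitable constants $c_j\to1$. This factor only rescales $\Lambda$ in \eqref{Wr}, and we always include it. By Cauchy's estimates, $\sum_k|k||u_k^{(j)}-u_k|\varrho^{|k|}\to0$ whenever $\varrho\ge1$ and $w$ has no zeros in $\varrho^{-1}\le|z|\le\varrho$.

For power series $F,G$ with constant term $1$, put
\[
\langle F,G\rangle_w=\exp\sum_{k\ge1}k\big(u_{-k}[z^k]\log F+u_k[z^k]\log G\big),
\]
and define
\[
T_w\phi(f)=\int_\D\langle1+\bar\alpha zf,\,1+\alpha zf^*\rangle_w\,\phi(\tau_\alpha f)\,\Theta(d\alpha),\qquad
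B_w(f)=\langle1-zf,\,1-zf^*\rangle_w .
\]
For $|b|\le1$, the function $[z^k]\log(1+bzf)$ belongs to $\cC_k$ and is bounded by $2^k$. Hence $T_w$ is bounded on $\cB$, and $B_w$ is an invertible element of $\cB$. Both are norm continuous in $w$, and holomorphic in $\beta$ and in any finite set of the $u_k$.

\begin{lemma}\label{trace}
Let $T=T_{w_0}$ with $w_0=e^{-2V}$. Then $T^\kappa$ is compact on $\cC_\kappa$. Let $\Lambda_i$ be the non-zero eigenvalues of $T|_{\cC_\kappa}$, repeated according to algebraic multiplicity. Then $Z_N=\sum_i\Lambda_i^N$ for $N>\kappa$, with absolute convergence.

Let $r>0$ differ from all the $|\Lambda_i|$. Then $\sum_{|\Lambda_i|<r}\Lambda_i^N=O(r^N)$. If $R$ is large, the spectrum of $T$ on $\cB$ in $\{|\Lambda|\ge r\}$ consists of the $\Lambda_i$ in that region, with the same multiplicities. Both statements are uniform for nearby $(\beta,u)$.
\end{lemma}

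\begin{proof}
Let $S(\alpha)=\left(\begin{smallmatrix}z&\alpha\\ \bar\alpha z&1\end{smallmatrix}\right)$ and $\mathsf M=S(\alpha_1)\cdots S(\alpha_N)$. The Floquet formula for periodic CMV matrices \cite[Section 11.2]{Simon} reads, in this notation,
\[
\det(z-\cE)=\Tr\mathsf M^2-2z^NK^{(0)} .
\]
Let $f_j=\tau_{\alpha_j}f_{j+1}$ be the Schur function with Schur parameters $\alpha_j,\alpha_{j+1},\dots$. Since $f_{N+1}=f_1$, the vector $(f_1,1)^T$ is an eigenvector of $\mathsf M$, with eigenvalue $\chi=\prod_{j=1}^N(1+\bar\alpha_jzf_{j+1})$. The other eigenvalue is $z^NK^{(0)}/\chi$. Therefore $\det(z-\cE)=\chi^2+O(z^N)$, and taking logarithms gives
\begin{equation}\label{local}
\overline{K^{(k)}}=K^{(-k)}=-k\sum_{j=1}^N[z^k]\log(1+\bar\alpha_jzf_{j+1}),\qquad 0<k<N .
\end{equation}
The $j$-th summand is a polynomial in $\alpha_j,\dots,\alpha_{j+k}$ and their conjugates. For $N>\kappa$ it follows that
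\[
e^{-\Tr V(\cE)}=\prod_{j=1}^NH(\alpha_j,\dots,\alpha_{j+\kappa}),\qquad
H(\alpha_j,\dots,\alpha_{j+\kappa})=\langle1+\bar\alpha_jzf_{j+1},1+\alpha_jzf_{j+1}^*\rangle_{w_0}.
\]

In terms of Schur parameters, $T|_{\cC_\kappa}$ extends to the bounded operator
\[
\hat T\phi(\alpha_1,\dots,\alpha_\kappa)=\int H(\alpha_0,\dots,\alpha_\kappa)\,\phi(\alpha_0,\dots,\alpha_{\kappa-1})\,\Theta(d\alpha_0)
\]
on $L^2(\D^\kappa,|\Theta|^{\otimes\kappa})$. For $N\ge\kappa$, the kernel of $\hat T^N$ with respect to $\Theta^{\otimes\kappa}$ is entire in the variables and their conjugates. Expanding it in monomials shows that $\hat T^N$ is trace class, and that its trace is the integral over the diagonal. For $N>\kappa$ this integral is $Z_N$.

The operator $\hat T^\kappa$ maps $L^2$ compactly into $\cC_\kappa$. So $\hat T$ and $T|_{\cC_\kappa}$ have the same generalized eigenspaces for non-zero eigenvalues, and Lidskii's theorem gives $Z_N=\sum_i\Lambda_i^N$. The part of this sum with $|\Lambda_i|<r$ equals
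\[
\frac1{2\pi i}\oint_{|x|=r}x^{N-\kappa}\Tr\big(\hat T^\kappa(x-\hat T)^{-1}\big)dx=O(r^N).
\]
Finally, for $L>\kappa$ the operator $T$ maps $\cC_L$ to $\cC_{L-1}$, with $\|T\phi\|_\infty\le C\|\phi\|_\infty$ and $C$ independent of $R$. Its norm on $\cB/\cC_\kappa$ is thus at most $C/R$, and it suffices to take $R>C/r$. All the constants are locally uniform in $(\beta,u)$.
\end{proof}

From now on $r$ and $R$ are as in the lemma. For a weight $w$ near $w_0$, let $P_w$ be the Riesz projection of $T_w$ for the region $|\Lambda|>r$. It is norm continuous in $w$ and has constant finite rank $d$ \cite{Kato}.

\paragraph{From moments to observables.}
By Herglotz's theorem, each Schur function defines a probability measure $\sigma_f$ on the unit circle through
\[
\frac1{1-zf(z)}=\int\frac{d\sigma_f(\zeta)}{1-z/\zeta}.
\]
Write $\sigma_f(F)=\int F\,d\sigma_f$ and $m_k(f)=\sigma_f(\zeta^k)$. Then $m_k\in\cC_{|k|}$ and $\|m_k\|\le R^{|k|}$.

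Let $\mathcal R=\C[\nu_k:k\ne0]$. For $g\in\mathcal R$, write $g(s)$ for the value of $g$ on the moments of a state $s$. Define a linear map from the formal polynomials in the $m_k$, $k\neq0$, to $\mathcal R$ by
\begin{equation}\label{MK}
\mathcal K(m_{k_1}\cdots m_{k_p})=\frac1{(\beta)_p}\sum_{\pi\in\mathfrak S_p}\ \prod_{c\text{ cycle of }\pi}\nu_{\sum_{a\in c}k_a},\qquad \nu_0=\beta .
\end{equation}
The term of highest degree is $\nu_{k_1}\cdots\nu_{k_p}/(\beta)_p$, so $\mathcal K$ is bijective. Put
\[
\Pi_wg=P_w\big(B_w\,\mathcal K^{-1}g\big).
\]
By the Stone--Weierstrass theorem in each $\cC_L$, the polynomials in the $m_k$ are dense in $\cB$. Hence $\Pi_w$ maps $\mathcal R$ onto $\Ran P_w$.

\paragraph{Polynomial weights.}
A weight that is a Laurent polynomial has the form
\begin{equation}\label{polw}
w=\prod_{i\in I}(1-x_i/z)\prod_{i\in J}(1-z/x_i),\qquad I\sqcup J=\{1,\dots,n\},
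\end{equation}
with $0<|x_i|<(2R)^{-1}$ for $i\in I$ and $|x_i|>2R$ for $i\in J$. If $F,G$ are holomorphic and zero-free in $\D$, then
\[
\langle F,G\rangle_w=\prod_{i\in I}F(x_i)\prod_{i\in J}G(1/x_i).
\]
Suppose the $x_i$ are distinct. Let $\cV_w\subset\cB$ be the $2^n$-dimensional space of polynomials that are affine in each of the variables $f(x_i)$, $i\in I$, and $f^*(1/x_i)$, $i\in J$. Put $h_i(\zeta)=x_i/(\zeta-x_i)$.

Call a pair of polynomials $(v,\tv)$ with constant terms $1$ \emph{regular} if both $W[v,\tv]$ and $v(z)\tv(1/z)$ have only simple zeros in $\C^*$. A state is regular if its pair is. If $t_1,\dots,t_k$ are the zeros of $v$, we write $\nu_s(F)=-\sum_aF(t_a)$.

\begin{proposition}\label{Bethe}
\emph{(a)} The regular pairs are dense among the pairs of given degrees.

\emph{(b)} The space $\cV_w$ is invariant under $T_w$. Each regular state $s$ of \eqref{polw} has a linear functional $\omega_s$ on $\cV_w$ such that $\omega_s\circ T_w=\Lambda_s\omega_s$ and
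\begin{equation}\label{cyc}
\omega_s\Big(B_w\prod_{a=1}^p\sigma_f(F_a)\Big)=\frac1{(\beta)_p}\sum_{\pi\in\mathfrak S_p}\ \prod_{c\text{ cycle of }\pi}\nu_s\Big(\prod_{a\in c}F_a\Big).
\end{equation}
Here $p\ge0$, and the $F_a$ are linear combinations of the $h_i$ with pairwise disjoint sets of poles. The argument of $\omega_s$ in \eqref{cyc} belongs to $\cV_w$.

\emph{(c)} If $(x_i)$ lies outside a proper algebraic subset of $\C^n$, then $w$ has exactly $2^n$ regular states, and their functionals form a basis of $\cV_w^*$.
\end{proposition}

The proof is in Appendix~\ref{A}. We call the weights in (c) \emph{generic}.

Let $\phi\in\cC_L$. In the integral that defines $T_w^L\phi(f)$, the value $\phi(\tau_{\alpha_1}\cdots\tau_{\alpha_L}f)$ does not depend on $f$. For $i\in I$, the $L$ factors attached to $x_i$ multiply to the second component of $S(\alpha_1)\cdots S(\alpha_L)(f,1)^T$ at $z=x_i$, which is affine in $f(x_i)$. The conjugate statement holds for $i\in J$. Thus $T_w^L\cC_L\subset\cV_w$. Since $\bigcup_L\cC_L$ is dense and $T_w$ is invertible on $\Ran P_w$, we get
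\begin{equation}\label{ran}
\Ran P_w=P_w\cV_w\subset\cV_w .
\end{equation}
In particular, a generic weight near $w_0$ has exactly $d$ regular states with $|\Lambda|>r$.

\begin{proposition}\label{func}
Let $w$ be any weight near $w_0$, and let $s$ be any state of $w$ with $|\Lambda_s|>r$. There is a linear functional $\omega$ on $\Ran P_w$ such that $\omega\circ T_w=\Lambda_s\omega$ and $\omega(\Pi_wg)=g(s)$ for all $g\in\mathcal R$.
\end{proposition}

\begin{proof}
Truncate the Taylor series of $v$ and $\tv$ at degree $j$. Using Proposition~\ref{Bethe}(a), perturb the result to a regular pair $(v_j,\tv_j)$ of degrees $(2j,2j)$. Before the perturbation, $z^{2j}W$ is a non-zero polynomial of degree at most $3j$, divisible by $z^j$. After it, $z^{2j}W$ has degree $4j$ and a non-zero constant term. So, if the perturbations are small enough, $(v_j,\tv_j)\to(v,\tv)$, and $W[v_j,\tv_j]$ has at least $j$ zeros in $0<|z|<1/j$ and at least $j$ zeros in $|z|>j$. For large $j$, this pair defines a regular state $s_j\to s$ of a polynomial weight $w_j\to w$.

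Choose $\delta>0$ such that $v_j$ and $\tv_j$ are bounded away from zero on $|z|\le\delta$ for large $j$. Then $|\nu_k(s_j)|\le C\delta^{-|k|}$. Let $\hat F_k$ denote the Laurent coefficients of $F$ on the unit circle. We claim that
\begin{equation}\label{Fourier}
\nu_{s_j}(F)=\sum_{k\in\Z}\hat F_k\,\nu_k(s_j)
\end{equation}
whenever $F$ is a combination of those $h_i$ for which $|x_i|<\delta$ or $|x_i|>1/\delta$. Indeed, $\nu_{s_j}(h_i)=x_iv_j'(x_i)/v_j(x_i)$. If $|x_i|<\delta$, this equals $\sum_{k\ge1}x_i^k\nu_{-k}$. If $|x_i|>1/\delta$, the equation $W[v_j,\tv_j](x_i)=0$ turns it into $-\sum_{k\ge0}x_i^{-k}\nu_k$. Both expressions agree with \eqref{Fourier}.

Fix a monomial $\phi=m_{k_1}\cdots m_{k_p}$. For large $j$, define
\[
F_a=\prod_{i\in I_a}\frac1{\zeta-x_i}\quad\text{if }k_a<0,\qquad
F_a=\zeta^{k_a}\prod_{i\in I_a}\frac1{1-\zeta/x_i}\quad\text{if }k_a>0 .
\]
The sets $I_a$ are chosen disjoint. In the first case $I_a$ indexes $|k_a|$ zeros of modulus less than $1/j$. In the second it indexes $k_a+1$ zeros of modulus greater than $j$. The $F_a$ and their products over distinct indices are combinations of the corresponding $h_i$, and $F_a\to\zeta^{k_a}$ on $\C^*$. Therefore
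\[
\phi_j:=B_{w_j}\prod_a\sigma_f(F_a)\to B_w\phi\ \text{ in }\cB,\qquad \omega_{s_j}(\phi_j)\to(\mathcal K\phi)(s),
\]
where the second limit follows from \eqref{cyc} and \eqref{Fourier}. We extend $\phi\mapsto\phi_j$ linearly to all polynomials.

By \eqref{ran}, $\omega_j=\omega_{s_j}\circ P_{w_j}$ is defined on $\cB$. It agrees with $\omega_{s_j}$ on $\cV_{w_j}$, because $|\Lambda_{s_j}|>r$. Choose polynomials $\phi^1,\dots,\phi^d$ such that the $P_w(B_w\phi^i)$ form a basis of $\Ran P_w$. The vectors $P_{w_j}\phi^i_j$ converge to this basis, so they form a basis of $\Ran P_{w_j}$, and the values of $\omega_j$ on them converge. Hence $(\omega_j)$ is bounded in $\cB^*$. Any weak-$*$ limit point has the required properties.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S4}

\paragraph{Proof of (a).}
Choose $g_1,\dots,g_d\in\mathcal R$ such that the $\Pi_wg_i$ form a basis of $\Ran P_w$ at $w=w_0$, and hence for all $w$ near $w_0$. Let $X_w$ be the matrix of $T_w$ in this basis. For $g\in\mathcal R$, define the matrix $M_w(g)$ by
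\[
\Pi_w(g\,g_j)=\sum_iM_w(g)_{ij}\,\Pi_wg_i .
\]
These matrices are continuous in $w$ and holomorphic in $(\beta,u)$.

Let $s$ be a state of $w$ with $|\Lambda_s|>r$, and let $e_s$ be the row vector $(g_1(s),\dots,g_d(s))$. By Proposition~\ref{func},
\begin{equation}\label{left}
e_sX_w=\Lambda_se_s,\qquad e_sM_w(g)=g(s)e_s,\qquad g(s)=e_s\,c_w(g),
\end{equation}
where $c_w(g)$ is the column of coordinates of $\Pi_wg$. Evaluations at distinct points are linearly independent functionals on $\mathcal R$. So the $e_s$ are linearly independent, and there are at most $d$ such states. Moreover $|g_i(s)|\le\|M_w(g_i)\|$. Hence, uniformly for $w$ near $w_0$, any two such states satisfy
\begin{equation}\label{bd}
|g(s)|\le C\|\Pi_wg\|,\qquad |g(s)-g(s')|\le C\,|e_s-e_{s'}|\,\|\Pi_wg\| .
\end{equation}

We next show that the functions $v,\tv$ stay in a compact set. Let $\mathsf v_k,\tilde{\mathsf v}_k\in\mathcal R$ be the polynomials that express their $k$-th Taylor coefficients. Since $v=\exp\sum_k\nu_{-k}z^k/k$, the cycle index formula and \eqref{MK} give
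\[
\mathcal K^{-1}\mathsf v_k=\frac{(\beta)_k}{k!}\,m_{-1}^k,\qquad m_{-1}(f)=f(0).
\]
Because $\langle\cdot,\cdot\rangle_w$ is multiplicative, $T_w(B_wm_{-1}^k)=\int\alpha^k\,G(\alpha,\bar\alpha)\,\Theta(d\alpha)$, where
\[
G(a,b)=\langle1+bzf-az-z^2f,\ 1+azf^*-bz-z^2f^*\rangle_w .
\]
Let $A\ge1$ and $C_A=\exp\sum_i|i||u_i|(6AR)^{|i|}$, and suppose $C_A<\infty$. Cauchy's estimate on $|z|=1/(6A)$ shows that $G$ is a $\cB$-valued function, holomorphic for $|a|,|b|<A$ and continuous up to the boundary, with norm at most $C_A$. By rotation invariance, the function
\[
y\mapsto\int(y\alpha)^k\,G(y\alpha,\bar\alpha/y)\,\Theta(d\alpha)
\]
is constant on $|y|=1$, and hence on $1/A\le|y|\le A$. Taking $y=1/A$ gives $\|T_w(B_wm_{-1}^k)\|\le CC_AA^{-k}$. The same argument applies to $m_1^k$. Since $T_w$ has a uniformly bounded inverse on $\Ran P_w$,
\begin{equation}\label{decay}
\|\Pi_w\mathsf v_k\|+\|\Pi_w\tilde{\mathsf v}_k\|\le C\,C_A\,\frac{|(\beta)_k|}{k!}\,A^{-k}.
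\end{equation}

Now take generic weights $w_j\to w_0$, obtained by truncating the Laurent series of $w_0$ and moving the zeros slightly. Each has $d$ states with $|\Lambda|>r$. As $w_0$ has no zeros, for each fixed $A$ the constant $C_A$ stays bounded as $j\to\infty$. By \eqref{bd} and \eqref{decay}, the functions $v,\tv$ of these states form a normal family on $\C$. The numbers $\Lambda$ are eigenvalues of $X_{w_j}$, and \eqref{Wr} then shows that the integers $q$ are bounded. Along a subsequence, the $d$ states therefore converge to states $s_1,\dots,s_d$ of $w_0$, not necessarily distinct.

By \eqref{left}, $X_{w_j}$ and all the $M_{w_j}(g)$ are simultaneously diagonalizable. Their limits $X$ and $M(g)$ commute, and for all $x,y\in\C$ and $g\in\mathcal R$,
\begin{equation}\label{joint}
\det\big(x-yX-M(g)\big)=\prod_{i=1}^d\big(x-y\Lambda_{s_i}-g(s_i)\big).
\end{equation}
Thus the $\Lambda_{s_i}$ are the eigenvalues of $T$ in $|\Lambda|>r$, with their algebraic multiplicities.

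It remains to show that each state $s$ of $w_0$ with $|\Lambda_s|>r$ occurs exactly $d_s\ge1$ times in this list. Let $d'_s$ be its number of occurrences, and let $g$ take distinct values on these finitely many states. By \eqref{joint}, $d'_s$ is the multiplicity of $g(s)$ as an eigenvalue of $M(g)$. So $d'_s\ge1$ by \eqref{left}, and $d_s\ge d'_s$ by definition. Conversely, suppose that $k$ distinct states of Laurent polynomials $w'_j\to w_0$ converge to $s$. Then $M_{w'_j}(g)$ has $k$ independent left eigenvectors whose eigenvalues tend to $g(s)$, so $k\le d'_s$. Hence $d_s=d'_s$. Since $r$ can be arbitrarily small, Lemma~\ref{trace} gives (a).

\paragraph{Proof of (b).}
For real $V$ and $\beta>0$, the kernel of $\hat T^\kappa$ is continuous and strictly positive. By Jentzsch's theorem, $T$ has an algebraically simple eigenvalue $\Lambda_0>0$, with a positive eigenfunction, that exceeds all the others in modulus. By (a) it belongs to a unique state $s_0$, which is simple.

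Choose $r$ so that $d=1$. Then $P_{w_0}=\lim_n\Lambda_0^{-n}T^n$ has rank one and preserves positivity. Let $\omega$ be the functional of Proposition~\ref{func}. The functional $\Omega(\phi)=\omega(P_{w_0}(B_{w_0}\phi))$ is a multiple of a positive functional, because $B_{w_0}>0$. Since $\Omega(1)=1$, it is positive. Hence $\nu_k(s_0)=\beta\,\Omega(m_k)$ is a positive definite sequence, and $\nu_k(s_0)=\beta\int e^{ik\theta}d\mu$ for a probability measure $\mu$.

It follows that $\tv(z)=\overline{v(\bar z)}$ and that $v$ has no zeros in $\D$. A zero on the unit circle would be a common zero of $v(z)$ and $\tv(1/z)$, which \eqref{Wr} forbids. So $\mu$ has an analytic density, and on the circle
\[
2\pi\beta\,\mu=\beta+2\Re\frac{zv'}v=\frac{W[v,\tv]}{|v|^2}=\frac{\beta(-z)^qe^{-2V}}{\Lambda_0|v|^2}.
\]
The left side is real, so $q=0$. Also $\log|v(e^{i\theta})|=-\beta\int\log|e^{i\theta}-e^{i\phi}|\,d\mu(\phi)$. Therefore
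\[
\log\mu(\theta)+2V(e^{i\theta})-2\beta\int\log|e^{i\theta}-e^{i\phi}|\,d\mu(\phi)
\]
is constant. For any probability density $\mu'$ with $\mathcal F(\mu')<\infty$, this gives
\[
\mathcal F(\mu')-\mathcal F(\mu)=\int\mu'\log\frac{\mu'}\mu\,d\theta+\beta\sum_{k\ge1}\frac1k\Big|\int e^{ik\theta}(\mu'-\mu)\,d\theta\Big|^2\ge0 .
\]
Thus $\mu=\mu^\beta_{HT}$, which proves (b).

\paragraph{Dependence on the parameters.}
A \emph{deformation} of a state of $e^{-2V}$ is a solution $(\delta\beta,\delta u,\delta\Lambda,\delta v,\delta\tv)$ of the linearization of \eqref{Wr} at fixed $q$, with $\delta v,\delta\tv$ entire and vanishing at $0$. It is \emph{internal} if $\delta\beta=0$ and $\delta u=0$.

\begin{lemma}\label{param}
\emph{(a)} A state with $d_s\ge2$ has a non-zero internal deformation.

\emph{(b)} Let $(\beta,u)$ range over a small ball in a complex affine subspace. Outside a proper analytic subset, the states with $|\Lambda|>r$ are locally holomorphic in the parameters and have constant multiplicities. At every point, a simple state continues holomorphically as a simple state.
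\end{lemma}

\begin{proof}
(a) Let $s_j\ne s'_j$ be states of $w_j\to w_0$ that converge to $s$. Divide the differences of their functions $v$ and $\tv$ by $|e_{s_j}-e_{s'_j}|>0$. By \eqref{bd} and \eqref{decay}, a subsequence converges to a pair of entire functions $(\delta v,\delta\tv)$. This pair is not zero, because the $g_i$ are polynomials in finitely many Taylor coefficients. Subtracting the two equations \eqref{Wr} and passing to the limit gives the linearized equation.

(b) The matrices $X$ and $M(g)$ are holomorphic on the ball, they commute, and \eqref{joint} holds at each point. Let $g_*$ separate the states at a point where their number is maximal. Outside a proper analytic subset, $M(g_*)$ has this maximal number of distinct eigenvalues. There each eigenvalue comes from a single state $s$, and its Riesz projection $Q_s$ is locally holomorphic, of rank $d_s$. By \eqref{joint},
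\[
\Lambda_s=\frac{\Tr(XQ_s)}{d_s},\qquad g(s)=\frac{\Tr(M(g)Q_s)}{d_s}.
\]
So the Taylor coefficients of $v,\tv$ are holomorphic. By \eqref{bd} and \eqref{decay}, the functions themselves are jointly holomorphic. For a simple state, let $g_*$ separate the states at the given point, and use the projection of the simple eigenvalue $g_*(s)$.
\end{proof}

The next lemma is proved in Appendix~\ref{B}.

\begin{lemma}\label{rec}
Let $s$ be a state of $e^{-2V}$.

\emph{(a)} The functions $v(z)$ and $z^{-\beta}\tv(1/z)$ solve $D^2y+(\beta-q+DU)Dy+Qy=0$. Here $Q$ is a Laurent polynomial with
\[
Q=-DU\sum_{k\ge1}\nu_{-k}z^k+O(z)\ \text{ at }0,\qquad
Q=DU\sum_{k\ge0}\nu_kz^{-k}-q\beta+O(1/z)\ \text{ at }\infty .
\]
Internal deformations satisfy the linearizations of these relations.

\emph{(b)} If $u_\kappa u_{-\kappa}\ne0$, an internal deformation with $\delta\nu_k=0$ for $|k|\le\kappa$ is zero.

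\emph{(c)} For two deformations $\delta_1,\delta_2$, the quantity
\[
\delta_1\beta\ \delta_2\log\Lambda+\sum_k\delta_1\nu_k\ \delta_2u_k
\]
is symmetric under $1\leftrightarrow2$.
\end{lemma}

\paragraph{Proof of (c).}
Fix $\ell$. By adding zero coefficients to $V$ we may assume $|\ell|\le\kappa$. This changes neither the states nor their multiplicities.

We first show that the states are simple for a dense set of parameters. Fix $\beta$, and take $u\in\C^{2\kappa}$ with $u_\kappa u_{-\kappa}\ne0$, outside the analytic set of Lemma~\ref{param}(b). Every state with $|\Lambda|>r$ then has the deformations $\delta_2=\partial_{u_k}$, $0<|k|\le\kappa$. If $\delta_1$ is internal, Lemma~\ref{rec}(c) gives $\delta_1\nu_k=0$ for these $k$, so $\delta_1=0$ by Lemma~\ref{rec}(b). By Lemma~\ref{param}(a), the state is simple.

For a simple state, Lemma~\ref{rec}(c) with $\delta_1=\partial_\beta$ and $\delta_2=\partial_{u_\ell}$ gives
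\begin{equation}\label{Maxwell}
\partial_{u_\ell}\log\Lambda_s=-\partial_\beta\nu_\ell(s).
\end{equation}
Put $Y=M(\nu_\ell)$. Since $X$ and $Y$ commute, $\Tr(X^N[C,Y])=0$ for every matrix $C$. Hence $\Tr(X^N\partial_\beta Y)$ does not change when $X$ and $Y$ are conjugated by the same $\beta$-dependent matrix. Where all the states with $|\Lambda|>r$ are simple, the vectors $e_s$ diagonalize $X$ and $Y$ holomorphically, and \eqref{Maxwell} yields
\[
\partial_{u_\ell}\Tr X^N=-N\Tr(X^N\partial_\beta Y).
\]
By density and continuity, this identity holds at all the nearby parameters, including the given ones. Lemma~\ref{trace} gives $Z_N=\Tr X^N+O(r^N)$ uniformly in a complex neighbourhood of $u$. Cauchy's estimate and \eqref{muN} then give
\begin{equation}\label{trform}
Z_N\int e^{i\ell\theta}d\mu_N=\Tr(X^N\partial_\beta Y)+O(r^N).
\end{equation}

Now keep $V$ fixed. Suppose that on a disc around $\beta$ the states with $|\Lambda|>r$ are holomorphic, with constant multiplicities. Then $X$ and $Y$ are commuting matrices over the field of meromorphic functions on the disc, and their eigenvalues lie in this field. So they can be triangularized simultaneously over it. By \eqref{joint}, the pairs of diagonal entries are $(\Lambda_s,\nu_\ell(s))$, each repeated $d_s$ times. Consequently
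\[
\Tr(X^N\partial_\beta Y)=\sum_{|\Lambda_s|>r}d_s\Lambda_s^N\,\partial_\beta\nu_\ell(s)
\]
on the disc, and \eqref{trform} becomes \eqref{exp}. If \eqref{exp} holds for one $r$, it holds for all larger $r$.

The assumption just made holds whenever the states with $|\Lambda|>r$ are simple. Together with (b), this proves the last assertion of (c). In general, for each integer $i\ge1$, cover $(0,\infty)$ by countably many discs in the $\beta$-plane, on each of which Lemma~\ref{param}(b) applies with some $r<1/i$. In each disc the assumption fails at most on a discrete set. The union of these sets is countable and does not depend on $\ell$. \qed

\section{Proof of Theorem \ref{T2}}\label{S5}

\paragraph{Reduction to the Heun equation.}
Here $U=\eta(z+1/z)$. Lemma~\ref{rec}(a) gives $Q=\eta\beta(z+\lambda)$ with $\lambda=\nu_{-1}/\beta$, so $v$ solves \eqref{Heun}. By direct substitution, $z^{-\beta}\tv(1/z)$ solves \eqref{Heun} if and only if $\tv$ solves \eqref{Heun} with $(q,\lambda)$ replaced by $(-q,\lambda+q/\eta)$.

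Conversely, suppose that these two equations have entire solutions $v,\tv$ equal to $1$ at the origin. Abel's identity gives $W[v,\tv]=Cz^qe^{-U}$. If $C=0$, then $v$ is proportional to $z^{-\beta}\tv(1/z)$, so it tends to zero at infinity, against Liouville's theorem. Hence $C\neq0$ and the pair defines a state.

Write $e^{\eta z}v=\sum_jb_jz^j$, with $b_{-1}=0$ and $b_0=1$. Equation \eqref{Heun} becomes
\begin{equation}\label{recur}
\big(j(j+\beta-q)+\eta^2+\eta\beta\lambda\big)b_j-\eta(j-q)b_{j-1}-\eta(j+1)b_{j+1}=0,\qquad j\ge0,
\end{equation}
which determines all the $b_j$.

Let $q=-p\le0$ and put $b_j=\binom{j+p}{j}^{1/2}\xi_j$. Then \eqref{recur} reads $J_p\xi=E\xi$, with $E=-\eta\beta\lambda$. The off-diagonal entries of $J_p$ are $O(j)$, while the diagonal grows like $j^2$. So $J_p$ is self-adjoint on the domain of its diagonal part, is bounded below, and has compact resolvent. Its eigenvalues are simple and continuous in $\eta\in\mathbb R$ \cite{Kato}.

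If $v$ is entire, then $\xi$ is an eigenvector. Conversely, an eigenvector is bounded and satisfies $|\xi_j|\le Cj^{-1}(|\xi_{j-1}|+|\xi_{j+1}|)$ for large $j$. Hence
\[
\sup_{i\ge j}|\xi_i|\le \frac{2C}{j}\sup_{i\ge j-1}|\xi_i|,
\]
and $v$ is entire.

Let $q=p>0$. If $(b_j)$ solves \eqref{recur}, then $\big(\frac{(j+p)!}{j!}b_{j+p}\big)_{j\ge0}$ solves the recurrence with parameters $(-p,\lambda+p/\eta)$. So $v$ is entire whenever $\tv$ is. For $q<0$ the roles of $v$ and $\tv$ are exchanged. The states with a given $q$ thus correspond exactly to the eigenvalues of $J_{|q|}$, with the stated values of $\lambda$.

\paragraph{Simplicity and the dominant state.}
An internal deformation gives $(J_p-E)\delta\xi=\delta E\,\xi$, with $\delta\xi$ rapidly decreasing. Pairing with $\xi$ gives $\delta E=0$. Then $\delta\lambda=0$, and the recurrences give $\delta v=\delta\tv=0$. By Lemma~\ref{param}(a) all the states are simple. As shown in Section~\ref{S4}, \eqref{exp} therefore holds for every $\beta>0$ and every $r>0$.

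For the dominant state, $E=-\eta\nu_{-1}(s_0)$ is an eigenvalue of $J_0$. It is continuous in $\eta\ne0$, so its label $n$ is constant on each half-line. It also satisfies $|E|\le\beta|\eta|$, by Theorem~\ref{T1}(b). Since $E_{0,n}\to n(n+\beta)$ as $\eta\to0$, we have $n=0$.

\paragraph{The exact formula.}
The operator $\hat T$ now has kernel $e^{2\eta\Re(\alpha\bar\alpha')}$, so it is self-adjoint and trace class. Let $0<|\ell|<N$. By \eqref{local}, $K^{(\ell)}$ is a sum of $N$ translates of one polynomial in $|\ell|+1$ consecutive variables. Hence
\[
Z_N\int e^{i\ell\theta}d\mu_N=\Tr\big(A_\ell\,\hat T^{N-|\ell|}\big),
\]
where $A_\ell$ is an integral operator whose kernel is bounded and independent of $N$. By the spectral theorem, the right side equals $\sum_\Lambda a_\Lambda\Lambda^N$. The sum runs over the distinct non-zero eigenvalues, the $a_\Lambda$ do not depend on $N$, and the convergence is absolute for $N>|\ell|$. The terms with $|\Lambda|\le r$ contribute $O(r^N)$.

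A finite sum $\sum_{|\Lambda|>r}c_\Lambda\Lambda^N$ is $O(r^N)$ only if all the $c_\Lambda$ vanish. Comparison with \eqref{exp} therefore gives $a_\Lambda=\sum_{s:\Lambda_s=\Lambda}\partial_\beta\nu_\ell(s)$. Together with \eqref{ZN}, this proves \eqref{exact}. \qed

\appendix
\section{Proof of Proposition \ref{Bethe}}\label{A}

\paragraph{Counting.}
Let $v,\tv$ have degrees $k,\tilde k$, with $k+\tilde k=n$. Let $y$ be the monic multiple of $v$, and put $\tilde y=z^{\tilde k}\tv(1/z)$. Then $W[v,\tv]$ has the zeros $x_1,\dots,x_n$ if and only if
\begin{equation}\label{poly}
(\beta+\tilde k)y\tilde y+z(y'\tilde y-y\tilde y')=(\beta+k)\prod_{i=1}^n(z-x_i).
\end{equation}
The non-leading coefficients of the left side define a weighted homogeneous map $\C^n\to\C^n$ on the pairs of monic polynomials. Its variables have weights $1,\dots,k,1,\dots,\tilde k$, and its components have degrees $1,\dots,n$.

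If $y,\tilde y$ vanish at $0$ to orders $a,b$, the left side vanishes to order exactly $a+b$, since $\beta+\tilde k+a-b\ne0$. So only the origin is mapped to the origin. By the weighted B\'ezout theorem \cite[Section 12.3]{AGV}, such a map is finite and surjective, and its degree is the product of the degrees divided by the product of the weights. Here this is $\binom nk$.

The pairs for which $y(0)\tilde y(0)=0$, or for which $y\tilde y$ or the left side of \eqref{poly} has a multiple zero, form a proper algebraic subset. This proves (a). The image of this subset has dimension less than $n$. So for generic $(x_i)$ there are exactly $\binom nk$ regular pairs with $\deg v=k$. Each of them is a state of \eqref{polw}, and comparing leading coefficients gives
\begin{equation}\label{Lam}
q=k-|J|,\qquad \Lambda=\frac{\beta}{\beta+k}\,\frac{t_1\cdots t_k}{x^J},\qquad\text{where } x^S:=\prod_{i\in S}x_i .
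\end{equation}

\paragraph{A summation identity.}
For a regular pair, no $x_i$ is a zero of $v(z)\tv(1/z)$. At a zero of $v$ one has $DW/W=\beta+1+zv''/v'$. On the other hand, $DW/W=k+\sum_ih_i$. This gives the Bethe equations
\begin{equation}\label{BE}
\sum_{i=1}^nh_i(t_a)=\beta+\sum_{b\ne a}\frac{t_a+t_b}{t_a-t_b}.
\end{equation}
For $S\subset\{1,\dots,n\}$, put
\[
\mathsf E_S=\sum_{\iota}\prod_{i\in S}h_i(t_{\iota(i)}),
\]
where $\iota$ runs over the injections $S\to\{1,\dots,k\}$. Let $|S|=j<k$. Then
\[
\sum_{i\notin S}\mathsf E_{S\cup\{i\}}=\sum_\iota\prod_{i\in S}h_i(t_{\iota(i)})\sum_{a\notin\iota(S)}\Big(\sum_{i=1}^nh_i(t_a)-\sum_{i\in S}h_i(t_a)\Big).
\]
In the terms coming from the last sum, put $b=\iota(i)$ and use
\[
h_i(t_a)h_i(t_b)=\frac{t_b}{t_a-t_b}h_i(t_b)+\frac{t_a}{t_b-t_a}h_i(t_a).
\]
Exchanging $a$ with $\iota(i)$ shows that the two terms contribute equally. So the bracket may be replaced by $\sum_{i=1}^nh_i(t_a)-\sum_{b\in\iota(S)}2t_b/(t_a-t_b)$. By \eqref{BE}, this equals
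\[
\beta+j+\sum_{b\notin\iota(S),\,b\ne a}\frac{t_a+t_b}{t_a-t_b}.
\]
The last sum cancels on summing over $a\notin\iota(S)$. Hence $\sum_{i\notin S}\mathsf E_{S\cup\{i\}}=(k-j)(\beta+j)\mathsf E_S$, and by iteration
\begin{equation}\label{lower}
\sum_{S'\supset S,\ |S'|=k}\mathsf E_{S'}=\frac{(\beta)_k}{(\beta)_{|S|}}\,\mathsf E_S .
\end{equation}
For $|S|\ge k$ this identity is trivially true.

\paragraph{Proof of (b).}
Put $(\varphi_i,\psi_i)=(x_if(x_i),1)$ for $i\in I$, and $(\varphi_i,\psi_i)=(1,x_i^{-1}f^*(1/x_i))$ for $i\in J$. The products $\Phi_S=\prod_{i\in S}\varphi_i\prod_{i\notin S}\psi_i$ form a basis of $\cV_w$. The definition of $T_w$ gives
\begin{align*}
T_w\Phi_S&=\frac{x^S}{x^J}\int\prod_{i\in S}(\varphi_i+\alpha\psi_i)\prod_{i\notin S}(\psi_i+\bar\alpha\varphi_i)\,\Theta(d\alpha)\\
&=\frac{x^S}{x^J}\sum_{|S'|=|S|}\Phi_{S'}\int|\alpha|^{2|S\setminus S'|}\,\Theta(d\alpha).
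\end{align*}
Define $\omega_s(\Phi_S)=(-1)^q\mathsf E_S/(\beta)_k$ if $|S|=k$, and $\omega_s(\Phi_S)=0$ otherwise. For $|S|=|S'|=k$, the binomial theorem and the Beta integral give
\[
\int|\alpha|^{2|S\setminus S'|}d\Theta=\sum_{A\subset S\cap S'}\int|\alpha|^{2(k-|A|)}(1-|\alpha|^2)^{|A|}d\Theta=\frac\beta{\beta+k}\sum_{A\subset S\cap S'}\frac{(k-|A|)!\,(\beta)_{|A|}}{(\beta)_k}.
\]
Multiply by $\mathsf E_{S'}$ and sum over $S'$. By \eqref{lower}, the result is $\beta/(\beta+k)$ times
\[
\sum_{A\subset S}(k-|A|)!\,\mathsf E_A=\sum_\iota\prod_{i\in S}\big(1+h_i(t_{\iota(i)})\big)=\frac{t_1\cdots t_k}{x^S}\,\mathsf E_S ,
\]
where we used $1+h_i(t)=t\,h_i(t)/x_i$. In view of \eqref{Lam}, $\omega_s\circ T_w=\Lambda\omega_s$.

Next, $B_w=(-1)^{|J|}\prod_i(\psi_i-\varphi_i)$ and $\sigma_f(h_i)=\varphi_i/(\psi_i-\varphi_i)$. So $B_w\prod_{i\in S}\sigma_f(h_i)\in\cV_w$, and \eqref{lower} gives
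\begin{equation}\label{cyc0}
\omega_s\Big(B_w\prod_{i\in S}\sigma_f(h_i)\Big)=\frac{(-1)^{|S|}}{(\beta)_{|S|}}\,\mathsf E_S=\frac1{(\beta)_{|S|}}\sum_{\pi\in\mathfrak S(S)}\prod_{c}\nu_s\Big(\prod_{i\in c}h_i\Big).
\end{equation}
The last step is inclusion--exclusion: for any map $\iota$ on $S$, the sum of $\operatorname{sgn}\pi$ over the $\pi$ with $\iota\circ\pi=\iota$ is $1$ if $\iota$ is injective and $0$ otherwise. Multilinearity now gives \eqref{cyc}.

\paragraph{Proof of (c).}
Functionals with different $k$ are supported on different basis vectors, so we fix $k$. Let $\gamma_i=\nu_s(h_i)=x_iv'(x_i)/v(x_i)$. Then
\[
zv''+(\beta+\tilde k+1)v'-\sum_{j=1}^n\frac{zv'-\gamma_jv}{z-x_j}=0,
\]
because the left side is a polynomial of degree less than $k$ that vanishes at every $t_a$, by \eqref{BE}. The exponents of this equation at the origin are $0$ and $-\beta-\tilde k$, so $\gamma=(\gamma_i)$ determines $v$. In turn $v$ determines $\tv$, since the left side of \eqref{poly} is injective as a linear function of $\tilde y$ of degree at most $\tilde k$. Evaluating the differential equation at $x_i$ gives
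\[
\gamma_i(\gamma_i+\beta+\tilde k)=x_i\sum_{j\ne i}\frac{\gamma_i-\gamma_j}{x_i-x_j}.
\]
Thus every function on the finite set of regular states with $\deg v=k$ is a polynomial in $\gamma$ that is affine in each variable.

By partial fractions, the right side of \eqref{cyc0} is $\prod_{i\in S}\gamma_i/(\beta)_{|S|}$ plus a multi-affine polynomial of lower degree, whose coefficients do not depend on $s$. So the functions $s\mapsto\omega_s(\phi)$, $\phi\in\cV_w$, exhaust all the functions on this set. Hence the $\omega_s$ are linearly independent. There are $\sum_k\binom nk=\dim\cV_w$ of them. \qed

\section{Proof of Lemma \ref{rec}}\label{B}

Write $\check v(z)=\tv(1/z)$.

(a) The functions $y_1=v$ and $y_2=z^{-\beta}\check v$ satisfy $y_2Dy_1-y_1Dy_2=z^{-\beta}W$, which is a non-zero multiple of $z^{q-\beta}e^{-U}$. They therefore solve the stated equation with
\[
Q=\frac{Dy_2\,D^2y_1-Dy_1\,D^2y_2}{z^{-\beta}W},
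\]
and this function is single-valued and holomorphic on $\C^*$. Now write $Q=-D^2y/y-(\beta-q+DU)Dy/y$. Near $0$ take $y=y_1$, for which $Dy/y=\sum_{k\ge1}\nu_{-k}z^k$. Near $\infty$ take $y=y_2$, for which $Dy/y=-\sum_{k\ge0}\nu_kz^{-k}$. This gives the two expansions, and it shows that $Q$ is a Laurent polynomial. The computation remains valid with coefficients in $\C[\varepsilon]/(\varepsilon^2)$, which gives the linearized statements.

(b) The two expansions determine $Q$ from the $\nu_k$ with $|k|\le\kappa$, so $\delta Q=0$. Thus $\delta v$ and $z^{-\beta}\delta\tv(1/z)$ solve the same equation as $y_1$ and $y_2$. If $\delta v=cz^j+O(z^{j+1})$ with $j\ge1$, the coefficient of $z^{j-\kappa}$ gives $\kappa u_{-\kappa}jc=0$. If $\delta\tv=cz^j+O(z^{j+1})$ with $j\ge1$, the coefficient of $z^{\kappa-\beta-j}$ gives $\kappa u_\kappa jc=0$. Hence $\delta v=\delta\tv=0$, and then $\delta\Lambda=0$.

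(c) Put $a_i=\delta_iv/v$, $b_i=\delta_i\check v/\check v$ and $c_i=\delta_i\log(\beta/\Lambda)-\delta_iU$. The function $\varrho=W/(v\check v)=\beta+Dv/v-D\check v/\check v$ satisfies
\[
\delta_i\varrho=\delta_i\beta+Da_i-Db_i=\varrho\,(c_i-a_i-b_i).
\]
So $(\delta_1\beta+Da_1-Db_1)(c_2-a_2-b_2)$ is symmetric under $1\leftrightarrow2$. Expanding its antisymmetric part gives
\begin{equation}\label{split}
F_0+F_a+F_b+D(a_2b_1-a_1b_2)=0,
\end{equation}
where
\begin{align*}
F_0&=c_2\,\delta_1\beta-(1\leftrightarrow2),\\
F_a&=(c_2Da_1-a_2\,\delta_1\beta-a_2Da_1)-(1\leftrightarrow2),\\
F_b&=(-c_2Db_1-b_2\,\delta_1\beta+b_2Db_1)-(1\leftrightarrow2).
\end{align*}
Since $W$ has no zeros, $v$ and $\check v$ have no common zero. At a zero of $v$, the functions $F_0$ and $F_b$ are therefore holomorphic, and \eqref{split} shows that $F_a\,dz/z$ has no residue there. In the same way, $F_b\,dz/z$ has no residue at the zeros of $\check v$.

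Integrate \eqref{split} against $dz/(2\pi iz)$ over a circle centred at $0$ that avoids all these zeros. Then $F_a$ contributes its constant term at $0$, and $F_b$ contributes its constant term at $\infty$. At $0$ we have $a_i=O(z)$ and $Da_i=\sum_{k\ge1}\delta_i\nu_{-k}z^k$. At $\infty$ we have $b_i=O(1/z)$ and $-Db_i=\sum_{k\ge1}\delta_i\nu_kz^{-k}$. Since $\delta_i\nu_0=\delta_i\beta$, we obtain
\[
\sum_{k\in\Z}\delta_1\nu_k\,[z^k]c_2=\sum_{k\in\Z}\delta_2\nu_k\,[z^k]c_1 .
\]
The term $\delta_1\beta\,\delta_2\beta/\beta$ appears on both sides, and what remains is the claim. \qed

\end{document}
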